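# Optimal Parallel Momentum Methods for Non-Convex Problems Under Biased Gradient Estimations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In non-convex training with biased gradients, momentum is observed to outperform stochastic gradient descent, yet their known worst-case bounds have the same order. We determine how much can be gained. Let the objective have a Lipschitz gradient and Hessian, and let the mean-square error of the gradient estimate be at most $B\|\nabla f\|^2+C$. For every $B\in(0,1)$ and accuracies $\epsilon$ above the noise floor, the optimal number of rounds needed to find an $\epsilon$-stationary point is, up to a squared logarithm,
$$
\epsilon^{-(3+q)/2},\qquad q=\frac{\pi}{\pi+2\arccos\sqrt B}.
$$
The exponent increases from $7/4$ to $2$ as $B$ goes from $0$ to $1$. It is attained by a server-side method that uses a fractional power of the momentum filter and no function values. The lower bound holds for all randomized algorithms and any number of workers. We also give matching bounds, up to logarithms, for $\mu$-PL problems. Finally, we show that momentum with a fixed weight and step-size cannot improve on the order of gradient descent for any $B>0$.

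## I. Introduction

Consider a server and $n$ workers that solve
$$
\underset{x\in\mathbb R^d}{\text{minimize}}\quad f(x):=\frac1n\sum_{i=1}^n f_i(x). \tag{1}
$$
In round $k$ the server broadcasts $x^k$ and averages the workers' replies into
$$
g^k=\frac1n\sum_{i=1}^n\tilde\nabla f_i(x^k)=\nabla f(x^k)+\eta^k. \tag{2}
$$
The parallel momentum method then sets
$$
v^k=v^{k-1}+\beta(g^k-v^{k-1}),\qquad x^{k+1}=x^k-\gamma v^k. \tag{3}
$$
The choice $\beta=1$ gives stochastic gradient descent (SGD).

When workers compress or otherwise distort their gradients, the error $\eta^k$ has a nonzero mean that can grow with the gradient. Beikmohammadi, Khirirat and Magnússon [1] analyzed (3) under the bound $\mathbf E\|\eta^k\|^2\le B\,\mathbf E\|\nabla f(x^k)\|^2+C$. Under conditions that require $B\le1/2$, they proved that $\mathcal O(\epsilon^{-2})$ rounds reach gradient norm $\epsilon$, down to a floor set by $C$. This is also the rate of biased SGD [2], although momentum was consistently faster in their experiments. The question left open is whether momentum is provably faster under bias, and by how much.

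Smoothness alone cannot give a positive answer. Even with exact gradients, gradient descent is then optimal for non-convex problems [3] and for Polyak–Łojasiewicz (PL) problems [5]. The standard additional condition is a Lipschitz Hessian, under which the exact-gradient complexity drops to $\epsilon^{-7/4}$ [6]–[10]. We answer the question for this class.

### A. Contributions

The results are governed by the exponent
$$
q=q(B):=\frac{\pi}{\pi+2\arccos\sqrt B}\in[1/2,1). \tag{4}
$$
Let $L$ and $\rho$ be the Lipschitz constants of the gradient and Hessian, and let $\Delta$ bound the initial gap.

1. For each $B\in(0,1)$, we show that the optimal number of rounds for non-convex problems is
$$
\mathcal N(\epsilon):=\frac{\Delta\sqrt\rho}{\epsilon^{3/2}}\left(\frac{L}{\sqrt{\rho\epsilon}}\right)^{q}, \tag{5}
$$
up to a squared logarithm and a factor depending only on $B$.

2. For $\mu$-PL problems, put $\kappa=L/\mu$ and $\chi=\rho^2\Delta/\mu^3$. When both exceed a constant, the optimal number of rounds is $\min\{\kappa,\kappa^q\chi^{(1-q)/4}\}$, up to logarithms.

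3. We show that every fixed tuning of (3) either diverges on a quadratic or needs $\Omega(\sqrt B\,L\Delta/\epsilon^2)$ rounds.

Some values of the exponent in (5) are listed below.

| $B$ | $\to0$ | $1/4$ | $1/2$ | $3/4$ | $\to1$ |
|---|---|---|---|---|---|
| Exponent of $1/\epsilon$ | $7/4$ | $9/5$ | $11/6$ | $15/8$ | $2$ |

### B. Organization

Section II discusses earlier work.  Section III states the method and the bounds, and Section IV applies them to compression and sampling. The proofs are in Section V, and Section VI concludes.

## II. Related Works

### A. Exact Gradient Estimation

The rate $\epsilon^{-7/4}$ was obtained with a logarithmic factor in [6] and without one in [7], [8]. Our restart test and the comparison with a local Taylor model follow the approach of [7], [8].

The lower bound $\epsilon^{-12/7}$ of [4] was recently raised to $\epsilon^{-7/4}$, for deterministic methods in [9] and for randomized methods in [10]. Our hard function uses the scalar potential of [4] and, like the recent constructions, a cascade of ill-conditioned blocks. We hide its coordinates by a random rotation, as in [3], [24].

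### B. Biased Gradient Estimation: Convex Problems

The sensitivity of acceleration to relative error was studied in [11]–[13]. Recent methods retain the accelerated rate when $\sqrt B$ is of order $\kappa^{-1/4}$ [14]; see also [15]. This tolerance vanishes as the conditioning worsens. Lower bounds for gradient methods in this setting are studied through potential theory in [16].

The relation between an angle and a power in (4) is classical in linear feedback theory, where it appears in Bode's gain–phase tradeoff [20]. We claim no novelty for that relation. Our contribution is to show that it determines the complexity of a non-convex class, among all algorithms.

### C. Biased Gradient Estimation: Non-Convex Problems

The general analyses [1], [2], [17] give the order of gradient descent. Limits of biased stochastic derivative oracles are studied in [18]. To our knowledge, neither a rate better than $\epsilon^{-2}$ for every fixed $B<1$, nor a non-convex lower bound whose exponent depends on $B$, was known.

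Mixtures of momentum buffers [21], queries at averaged iterates [22] and fractional gradient methods [23] have all been used before. Our analysis combines these ideas with an inequality of Kato [19], which drives both the upper and the lower bound.

## III. Optimal Convergence of Parallel Momentum Methods with Biased Gradients

We use the following conditions.

**Assumption 1 (Smoothness and initial gap).** The gradient of $f$ is $L$-Lipschitz, $f^\star=\inf f>-\infty$, and the starting point satisfies $\mathbf E[f(x^0)-f^\star]\le\Delta$.

**Assumption 2 (Lipschitz Hessian).** The function $f$ is twice differentiable, and $\|\nabla^2f(x)-\nabla^2f(y)\|\le\rho\|x-y\|$ for all $x,y$.

**Assumption 3 (PL condition).** For some $0<\mu\le L$, we have $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^\star)$ for all $x$.

**Assumption 4 (Affine error).** For some $0\le B<1$ and $C\ge0$,
$$
\mathbf E\big[\|\eta^k\|^2\mid\mathcal F_k\big]\le B\|\nabla f(x^k)\|^2+C,
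$$
where $\mathcal F_k$ is the history up to the choice of $x^k$.

Assumption 4 is the conditional form of the model in [1]. The entire error may be bias, chosen adversarially.

**Fractional momentum.** Let $A$ be the lower bidiagonal matrix that acts on sequences by
$$
(A\xi)_k=\xi_k+\tfrac k2(\xi_k-\xi_{k-1}),\qquad k\ge0.
$$
For an order $a\in(0,1/2)$, define
$$
P=(p_{kj}):=A^{-a}=\int_0^1\big(I+\theta(A-I)\big)^{-1}\,\nu_a(d\theta), \tag{6}
$$
where $\nu_a$ is the $\mathrm{Beta}(a,1-a)$ distribution. The integrand is the momentum filter in (3) with weight $\beta_k=2/(2+\theta k)$. Thus $P$ is a mixture of ordinary momentum filters. It is lower triangular and nonnegative, and its rows sum to one. We also set
$$
w_k:=(1+k/2)^{2a},\qquad\text{so that}\qquad w_kp_{kk}^2=1.
$$

**Algorithm 1.** The inputs are a starting point, an order $a$, a step-size $\gamma$ and a budget $Z\ge1$. The method runs in epochs. An epoch starting at $y^0$ performs the following steps for $k=0,1,\dots$

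1. Compute
$$
\hat y^{k+1}=y^k-\gamma w_k\sum_{j<k}p_{kj}g^j,\qquad
x^k=\sum_{j<k}p_{kj}\frac{y^j+y^{j+1}}2+p_{kk}\frac{y^k+\hat y^{k+1}}2 .
$$
2. Obtain $g^k$ as in (2), and assign the weight $w_k$ to the query $x^k$.
3. Set
$$
v^k=\sum_{j\le k}p_{kj}g^j,\qquad y^{k+1}=y^k-\gamma w_kv^k.
$$
4. Start a new epoch from $y^{k+1}$ if
$$
\gamma^2\rho^2(k+2)^{3(1+2a)}\sum_{j\le k}w_j\|g^j\|^2>L^2. \tag{7}
$$

The method stops as soon as the total weight of its queries, over all epochs, is at least $Z$. It returns one query $\hat x$, drawn with probability proportional to its weight. We write $K$ for the total number of rounds.

The workers do exactly what they do in (3). We always choose $a$ with $\cos^2(\pi a)>B$, and put
$$
m:=\cos^2(\pi a)-B,\qquad \gamma:=\frac{m}{44L},\qquad q_a:=\frac1{1+2a}. \tag{8}
$$

**Key descent lemma.** The next inequality has the form of the descent lemma for SGD, but with the growing step-sizes $\gamma w_k$. It holds for arbitrary errors.

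**Lemma 1.** *Let Assumptions 1 and 2 hold, with parameters (8). After any $N\ge1$ rounds of one epoch,*
$$
\frac{2\cos(\pi a)}\gamma\big(f(y^0)-f(y^N)\big)\ge\sum_{k<N}w_k\Big[\frac m4\big(\|\nabla f(x^k)\|^2+\|g^k\|^2\big)+B\|\nabla f(x^k)\|^2-\|\eta^k\|^2\Big].
$$

*Proof.* See Section V-A. ∎

Informally, the two applications of $P$ turn the gradient sequence through an angle of at most $\pi a$, and the bias adds at most $\arcsin\sqrt B$. Descent survives while the sum is below $\pi/2$. The sign of the curvature plays no role.

**Theorem 1 (Upper bounds).** *Let Assumptions 1, 2 and 4 hold, with parameters (8). Below, $c$ is an absolute constant.*

1. *(Non-convex problems) Let $\epsilon>0$ satisfy $20C/m\le\epsilon^2\le2L\Delta$, and take $Z=16\Delta/(m\gamma\epsilon^2)$. Then $\mathbf E\|\nabla f(\hat x)\|^2\le\epsilon^2$, and*
$$
\mathbf EK\le\frac c{m^2}\left[\frac{\Delta\sqrt\rho}{\epsilon^{3/2}}\Big(\frac L{\sqrt{\rho\epsilon}}\Big)^{q_a}+\Big(\frac{L\Delta}{\epsilon^2}\Big)^{q_a}\right].
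$$

2. *($\mu$-PL problems) Let Assumption 3 also hold, and let $\varepsilon_f>0$ satisfy $20C/(m\mu)\le\varepsilon_f<\Delta$. Run Algorithm 1 with $Z=16/(m\gamma\mu)$ a total of $J=\lceil\log_2(\Delta/\varepsilon_f)\rceil$ times, starting each run at the previous output. Then $\mathbf E[f(\hat x)-f^\star]\le\varepsilon_f$, and*
$$
\mathbf EK\le\frac c{m^2}\,\kappa^{q_a}\left[\frac{\chi^{(1-q_a)/4}}a+J\right].
$$

*Proof.* See Section V-B. ∎

For the lower bounds, an *algorithm* is any randomized procedure that chooses up to $n$ points per round, receives a gradient estimate at each, and eventually returns a point $\hat x$. It has unlimited memory and computation. An *instance* is a function $f=f_1=\dots=f_n$ that satisfies Assumptions 1 and 2 with $x^0=0$, together with a deterministic map $g$ such that
$$
\|g(x)-\nabla f(x)\|^2\le B\|\nabla f(x)\|^2\qquad\text{for all }x.
$$
The dimension may depend on $n$ and on the problem parameters.

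**Theorem 2 (Lower bounds).** *For each $B\in(0,1)$ there is $c_B\ge1$ such that the following statements hold for every $n$ and every algorithm.*

1. *(Non-convex problems) If $\Delta\sqrt\rho/\epsilon^{3/2}\ge c_B$ and $L/\sqrt{\rho\epsilon}\ge c_B$, there is an instance on which $\mathbf E\|\nabla f(\hat x)\|^2\le\epsilon^2$ implies $\mathbf EK\ge\mathcal N(\epsilon)/c_B$.*

2. *($\mu$-PL problems) If $\kappa,\chi\ge c_B$, there is a $\mu$-PL instance on which $\mathbf E[f(\hat x)-f^\star]\le\Delta/32$ implies*
$$
\mathbf EK\ge\min\{\kappa,\ \kappa^q\chi^{(1-q)/4}\}/c_B.
$$

*Proof.* See Section V-C. ∎

The two theorems meet when $a$ approaches its largest admissible value $a_*=\arccos(\sqrt B)/\pi$.

**Corollary 1.** *Fix $B\in(0,1)$ and consider the parameter ranges of Theorem 2. Let $\Lambda=\log(e+L/\sqrt{\rho\epsilon})$ for non-convex problems, and $\Lambda=\log(e+\kappa)$ for PL problems. Choose $a=a_*(1-1/(2\Lambda))$. Then $1/m=\mathcal O_B(\Lambda)$, and the bounds of Theorem 1 become, respectively,*
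$$
\mathcal O_B\big(\Lambda^2\mathcal N(\epsilon)\big)\qquad\text{and}\qquad\mathcal O_B\big(\Lambda^2\kappa^q(\chi^{(1-q)/4}+J)\big).
$$

*Proof.* We have $m=\sin(\pi(a_*+a))\sin(\pi(a_*-a))=\Omega_B(1/\Lambda)$ and $0\le q_a-q\le1/\Lambda$. Hence replacing $q_a$ by $q$ costs a constant factor. The second term in Theorem 1.1 is at most the first, because $\Delta\sqrt\rho/\epsilon^{3/2}\ge1$. ∎

**Remark 1.** The accuracies covered by Corollary 1 satisfy $\epsilon^2=\Omega_B(\Lambda C)$. Some such floor is necessary, since the reply $g^k=0$ is admissible whenever $\|\nabla f(x^k)\|^2\le C/(1-B)$. When $\chi>\kappa^4$, the PL lower bound is $\Omega_B(\kappa)$, which biased gradient descent attains up to a logarithm [2].

The method (3) cannot deliver this improvement.

**Proposition 1.** *Let $B\in(0,1)$, and consider (3) with $v^{-1}=0$ and any $\beta\in(0,1]$.*

1. *If $\gamma L\sqrt B>1$, the iterates are unbounded on an instance given by a strongly convex quadratic in $\mathbb R^2$.*
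2. *Otherwise, for all sufficiently small $\epsilon$, there is an instance on which $\|\nabla f(x^k)\|=2\epsilon$ for every $k\le\sqrt B\,L\Delta/(8\epsilon^2)$.*

*Proof.* See Section V-D. ∎

## IV. Applications

### A. Compressed Momentum Methods

Suppose that worker $i$ computes a stochastic gradient $g_i^k$ and sends $Q(g_i^k)$, where $\|Q(x)-x\|^2\le(1-\alpha)\|x\|^2$. The workers keep no error-feedback state.

**Proposition 2.** *Assume that $\|\nabla f_i(x)-\nabla f(x)\|\le\delta$ and $\mathbf E[\|g_i^k-\nabla f_i(x^k)\|^2\mid\mathcal F_k]\le\sigma^2$. Then Assumption 4 holds for every $B\in(1-\alpha,1)$, with*
$$
C=\frac{B\,(\delta+2\sigma)^2}{B-(1-\alpha)}.
$$

*Proof.* See Section V-E. ∎

Theorem 1 therefore applies to every contractive compressor, with an exponent below $2$ down to the floor set by $\delta$ and $\sigma$. For example, keeping the largest half of the coordinates allows any exponent above $11/6$. In comparison, the compression estimate in [1, Prop. 1] has $B=1-\alpha/8\ge7/8$, which is outside the range of [1, Thm. 1].

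### B. Momentum Methods with Biased Samples

Suppose that each worker averages $S$ samples, and that all samples are conditionally independent with variance at most $\sigma^2$. Assume also that
$$
\|\mathbf E[\eta^k\mid\mathcal F_k]\|^2\le B\|\nabla f(x^k)\|^2.
$$
The bias–variance decomposition gives Assumption 4 with $C=\sigma^2/(nS)$. With $S=\max\{1,\lceil20\sigma^2/(mn\epsilon^2)\rceil\}$, Corollary 1 bounds the expected number of samples per worker by
$$
\mathcal O_B\left(\Lambda^3\,\mathcal N(\epsilon)\Big(1+\frac{\sigma^2}{n\epsilon^2}\Big)\right).
$$
The leading term has order $\epsilon^{-(7+q)/2}/n$, up to logarithms. It improves on the order $\epsilon^{-4}/n$ of biased SGD [2] for every $B<1$, and it keeps the linear speedup in $n$. We do not claim that this sample count is optimal.

## V. Proofs

### A. Proof of Lemma 1

For sequences of $N$ vectors we use the inner product $\langle\xi,\zeta\rangle_w=\sum_{k<N}w_k\langle\xi_k,\zeta_k\rangle$, and we write $P^*$ for the adjoint with respect to it. By triangularity, (6) remains valid for the leading $N\times N$ blocks of $A$ and $P$. Put $\nu=1+2a$ and $\tau=\gamma L=m/44$. Since $\frac12(k+1)^{2a}\le w_k\le(k+1)^{2a}$,
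$$
N^\nu/4\le\sum_{k<N}w_k\le N^\nu. \tag{9}
$$

**Step 1) Properties of the filter.** We have $w_{k+1}/w_k\le(k+3)/(k+2)$, and hence $(k+1)w_{k+1}\le(k+2)w_k$. Combining this with $2\langle\xi_k-\xi_{k-1},\xi_k\rangle\ge\|\xi_k\|^2-\|\xi_{k-1}\|^2$ gives
$$
\langle A\xi,\xi\rangle_w\ge\sum_{k<N}\Big(w_k+\frac{kw_k-(k+1)w_{k+1}}4\Big)\|\xi_k\|^2\ge\frac12\|\xi\|_w^2.
$$
The integrand in (6) therefore has norm at most $(1-\theta/2)^{-1}$, so $\|P\|_w\le2^a\le\sqrt2$. Lemma 3 in the Appendix also gives
$$
\|\cos(\pi a)P^*\xi-P\xi\|_w\le\sin(\pi a)\|P\xi\|_w. \tag{10}
$$

**Step 2) The queries stay near $y^0$.** Let $g=(g^0,\dots,g^{N-1})$, and let $\hat g$ be $g$ with its last entry replaced by zero. Define
$$
r=\sqrt2\,\gamma N^{\nu/2}\|\hat g\|_w.
$$
For $k<N$, each of $y^k-y^0$ and $\hat y^{k+1}-y^0$ is a partial sum of terms $-\gamma w_j(P\tilde g)_j$, where $\tilde g$ is a truncation of $\hat g$. By Cauchy–Schwarz, (9) and Step 1, each has norm at most $r$. The query $x^k$ is a convex combination of these points, so $\|x^k-y^0\|\le r$.

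If $N\ge2$, test (7) failed at $k=N-2$. If $N=1$, then $\hat g=0$. In both cases $\gamma\rho N^{3\nu/2}\|\hat g\|_w\le L$, and so
$$
\rho r^2N^{\nu/2}\le2\tau\|g\|_w. \tag{11}
$$

**Step 3) Descent of the Taylor model.** Let $\hat f$ be the second-order Taylor polynomial of $f$ at $y^0$. Put $\bar y^k=(y^k+y^{k+1})/2$ and $\xi_k=\nabla\hat f(\bar y^k)$. The midpoint rule is exact for the affine map $\nabla\hat f$, so
$$
\hat f(y^0)-\hat f(y^N)=\gamma\langle\xi,Pg\rangle_w=\gamma\langle P^*\xi,g\rangle_w.
$$
Let $u=P\xi$. By (10),
$$
\frac{\cos(\pi a)}\gamma\big(\hat f(y^0)-\hat f(y^N)\big)\ge\langle u,g\rangle_w-\sin(\pi a)\|u\|_w\|g\|_w. \tag{12}
$$
Since $y^{k+1}=\hat y^{k+1}-\gamma\sqrt{w_k}\,g^k$, we have $(P\bar y)_k=x^k-\frac\gamma2g^k$. The rows of $P$ sum to one, and therefore $u_k=\nabla\hat f(x^k-\frac\gamma2g^k)$.

Write $h_k=\nabla f(x^k)$. Assumptions 1 and 2 give $\|u_k-h_k\|\le\frac\tau2\|g^k\|+\frac\rho2r^2$. By (9) and (11),
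$$
\|u-h\|_w\le\tfrac32\tau\|g\|_w. \tag{13}
$$

**Step 4) The Taylor remainder.** The function $R=f-\hat f$ has a $2L$-Lipschitz gradient. Moreover, $\|\hat y^N-y^0\|\le r$ and $\|y^N-\hat y^N\|\le\gamma\|g\|_w$. Expanding $R$ at $\hat y^N$ and using (11),
$$
R(y^N)\le\frac{\rho r^3}6+\frac{\rho r^2}2\gamma\|g\|_w+L\gamma^2\|g\|_w^2\le\frac52\tau\gamma\|g\|_w^2. \tag{14}
$$
No bound on the last reply $g^{N-1}$ is needed here.

**Step 5) The inequality.** Combine (12)–(14) with $2\langle h,g\rangle_w=\|h\|_w^2+\|g\|_w^2-\|\eta\|_w^2$. This yields
$$
\begin{aligned}
\frac{2\cos(\pi a)}\gamma\big(f(y^0)-f(y^N)\big)\ge{}&B\|h\|_w^2-\|\eta\|_w^2-11\tau\|g\|_w^2\\
&+\Big[(1-B)\|h\|_w^2-2\sin(\pi a)\|h\|_w\|g\|_w+\|g\|_w^2\Big].
\end{aligned}
$$
The bracket is a quadratic form in $(\|h\|_w,\|g\|_w)$ with determinant $m$ and trace in $(0,2]$. It is therefore at least $\frac m2(\|h\|_w^2+\|g\|_w^2)$. Since $11\tau=m/4$, the lemma follows. ∎

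### B. Proof of Theorem 1

#### 1) Non-convex problems

Number all rounds consecutively by $t$, and let $w_{(t)}$ be the weight of round $t$. Define
$$
W=\sum_{t<K}w_{(t)},\qquad\Sigma=\sum_{t<K}w_{(t)}\big(\|\nabla f(x^t)\|^2+\|g^t\|^2\big).
$$
We have $Z=704L\Delta/(m\epsilon)^2\ge1$. The last weight is either $1$ or at most $3/2$ times the preceding one. Hence $Z\le W\le5Z/2$.

**Step 1) Accuracy.** Since $K\le\lceil Z\rceil$, induction on $t$ using Assumptions 1 and 4 shows that all second moments below are finite. Summing Lemma 1 over the epochs, including the last one, gives
$$
\frac m4\Sigma\le\frac2\gamma\big(f(x^0)-f^\star\big)+\sum_{t<K}w_{(t)}\big(\|\eta^t\|^2-B\|\nabla f(x^t)\|^2\big).
$$
Both $w_{(t)}$ and the event $\{t<K\}$ are $\mathcal F_t$-measurable. Assumption 4 thus gives
$$
\mathbf E\Sigma\le\frac{8\Delta}{m\gamma}+\frac{10CZ}m\le Z\epsilon^2. \tag{15}
$$
Consequently $\mathbf E\|\nabla f(\hat x)\|^2\le\mathbf E[\Sigma/W]\le\epsilon^2$.

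**Step 2) Number of rounds.** Consider an epoch of length $N$, and let $W'$ and $\Sigma'$ be its contributions to $W$ and $\Sigma$. By (9), $N^\nu\le4W'$, where $\nu=1/q_a$.

Put $\vartheta=(\gamma\rho/L)^2$. If the epoch ended through (7), then also $N^{-3\nu}\le64\vartheta\Sigma'$. For such an epoch,
$$
N=(N^\nu)^{\frac{3+q_a}4}(N^{-3\nu})^{\frac{1-q_a}4}\le(4W')^{\frac{3+q_a}4}(64\vartheta\Sigma')^{\frac{1-q_a}4}.
$$
We sum this over all epochs except the last by Hölder's inequality, and we use $N\le(4W)^{q_a}$ for the last. This gives
$$
K\le(10Z)^{\frac{3+q_a}4}(64\vartheta\Sigma)^{\frac{1-q_a}4}+(10Z)^{q_a}.
$$
By Jensen's inequality, (15) and $\gamma\le1/L$,
$$
\mathbf EK\le c\Big[Z\big(\sqrt{\rho\epsilon}/L\big)^{1-q_a}+Z^{q_a}\Big].
$$
Substituting the value of $Z$ proves the first part.

#### 2) $\mu$-PL problems

Let $\Delta_j=2^{-j}\Delta$, and suppose that run $j<J$ starts with expected gap at most $\Delta_j$. Apply the first part with $\epsilon^2=\mu\Delta_j$. This is admissible because $\Delta_j>\varepsilon_f$, and it gives the stated budget $Z$.

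By Assumption 3, the output has expected gap at most $\epsilon^2/(2\mu)=\Delta_{j+1}$. The expected cost of the run is at most
$$
cm^{-2}\kappa^{q_a}\big[(2^{-j}\chi)^{(1-q_a)/4}+1\big].
$$
Summing over $j$ and using $1-q_a\ge a$ completes the proof. ∎

### C. Proof of Theorem 2

Call a map on $\mathbb R^{d_0}$ a *zero-chain* if, for every $j\ge0$, it sends vectors supported on the first $j$ coordinates to vectors supported on the first $j+1$. We construct a function whose gradient has long-range dependence, but can be replaced by a zero-chain within the permitted error.

Fix integers $T\ge2$ and $N\ge1$, and set
$$
d_0=1+(T-1)(N+1),\qquad b_*=\frac{\arcsin\sqrt B}\pi,\qquad b=b_*\Big(1-\frac1{2\log_2(2N)}\Big).
$$
Then $\sin(\pi b)<\sqrt B$. Since $2-2b_*=1/q$, we also have $N^{2-2b}\le2N^{1/q}$. For $1\le t\le T$, let $z_t$ denote coordinate number $1+(t-1)(N+1)$.

**Lemma 2.** *There are a function $F$ on $\mathbb R^{d_0}$, a zero-chain $G$, and a constant $c_1\ge1$ depending only on $B$, such that:*

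1. *$\min F=0$, $F(0)\le2T$, and $F\ge\#\{t:z_t=0\}$;*
2. *$\nabla F$ is $c_1N^{1/q}$-Lipschitz, and $\nabla^2F$ is $c_1$-Lipschitz;*
3. *$\|\nabla F\|^2\ge2F/(c_1T)$ everywhere, and $\|\nabla F\|\ge1/c_1$ whenever $z_T=0$;*
4. *$\|G-\nabla F\|\le\sin(\pi b)\|\nabla F\|$ everywhere.*

#### 1) Proof of Lemma 2

**Step 1) A short chain.** Following [4], let
$$
\Upsilon(z)=20\int_1^z\frac{s^2(s-1)}{1+s^2}\,ds.
$$
This function is nonnegative, and its second and third derivatives are bounded. Also $\Upsilon'(0)=0$ and $\Upsilon(0)=10-5\pi+10\log2\in(1,3/2)$. With $z_0=1$, define
$$
\bar f(z)=\sum_{t=1}^T\Big[\tfrac12(z_t-z_{t-1})^2+\Upsilon(z_t)\Big].
$$
We claim that
$$
\|\nabla\bar f(z)\|\ge\tfrac15\|z-\mathbf 1\|_\infty. \tag{16}
$$
With the convention $z_{T+1}=z_T$, we have $\partial_t\bar f=(2z_t-z_{t-1}-z_{t+1})+\Upsilon'(z_t)$. Choose $t$ to maximize $|z_t-1|$. Each of the two terms then vanishes or has the sign of $z_t-1$. If $|z_t|\ge1/8$, then $|\Upsilon'(z_t)|\ge\frac{20}{65}|z_t-1|$, and (16) follows.

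Otherwise $\|z-\mathbf 1\|_\infty<9/8$, so every coordinate exceeds $-1/8$. Let $i$ be the first index with $z_i<1/2$. Then $\Upsilon'(z_i)\le-8z_i^2$, and
$$
\partial_i\bar f\le2z_i-8z_i^2-\tfrac12+\tfrac18\le-\tfrac14.
$$
This proves (16).

**Step 2) Lengthening the links.** For $t\ge2$, insert a block $\omega_t\in\mathbb R^N$ between $z_{t-1}$ and $z_t$. With $\omega_{t,0}=z_{t-1}$ and $\omega_{t,N+1}=z_t$, define
$$
\Phi=\tfrac12(z_1-1)^2+\sum_{t=1}^T\Upsilon(z_t)+\frac{N+1}2\sum_{t=2}^T\sum_{j=0}^N(\omega_{t,j+1}-\omega_{t,j})^2.
$$
The map $\nabla\Phi$ is a zero-chain.

Let $D$ be the $N\times N$ matrix with $1$ on the diagonal and $-1$ immediately above it, and put $M=N^{1/2-b}D^{-b}$. Let $\mathbf M$ act as $M$ on each inserted block and as the identity on each $z_t$. Define
$$
F(x)=\Phi(\mathbf Mx),\qquad G(x)=\cos(\pi b)\,\mathbf M\,\nabla\Phi(\mathbf Mx).
$$
Property 1 is immediate. The matrix $\mathbf M$ is upper triangular, so $G$ is a zero-chain.

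The true gradient is $\nabla F(x)=\mathbf M^\top\nabla\Phi(\mathbf Mx)$. Since $D+D^\top$ is positive definite, Lemma 3 applied to $D^\top$ gives
$$
\|\cos(\pi b)M\xi-M^\top\xi\|\le\sin(\pi b)\|M^\top\xi\|.
$$
On the coordinates $z_t$ we use $1-\cos(\pi b)\le\sin(\pi b)$. Adding the squared estimates proves Property 4.

**Step 3) Smoothness.** For $0<\theta<1$, the $j$th superdiagonal of $D^{-\theta}$ has the positive value
$$
\prod_{i=1}^j\Big(1-\frac{1-\theta}i\Big)\le(j+1)^{\theta-1}. \tag{17}
$$
The binomial series also gives $\|D^\theta\|\le2$. Hence, for $\omega=Ms$,
$$
\omega_1^2+\|D\omega\|^2\le\Big(\frac2{1-2b}+4\Big)N^{1-2b}\|s\|^2.
$$
The $t$th inner sum in $\Phi$ is at most $2(z_{t-1}^2+z_t^2+\omega_{t,1}^2+\|D\omega_t\|^2)$. Thus the quadratic part of $F$ has Hessian norm $\mathcal O_B(N^{2-2b})=\mathcal O_B(N^{1/q})$. The remaining part is $\sum_t\Upsilon(z_t)$, so Property 2 follows.

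**Step 4) Gradient bounds.** For fixed $z$, the $t$th link is minimized by the linear interpolant $\ell_t$ between $z_{t-1}$ and $z_t$. With $\zeta=\omega_t-\ell_t$, its contribution to $\Phi$ is
$$
\tfrac12(z_t-z_{t-1})^2+\tfrac{N+1}2\big(\zeta_1^2+\|D\zeta\|^2\big).
$$
Collect the inserted coordinates of $x$ into a vector $s$. We obtain
$$
F(z,s)=\bar f(z)+\tfrac12(s-Ez)^\top H(s-Ez), \tag{18}
$$
where $(Ez)_t=M^{-1}\ell_t$ and $H$ is block diagonal.

By (17), $D^{b-1}$ has norm at most $2N^{1-b}$, and its columns have norm at most $N^{1/2-b}/\sqrt{1-2b}$. Since $M^{-1}=N^{b-1/2}D^{b-1}D$, it follows that
$$
\|M^{-1}\zeta\|^2\le4N\|D\zeta\|^2,\qquad
\|M^{-1}\ell_t\|\le\frac{\|D\ell_t\|_1}{\sqrt{1-2b}}\le\frac{2(|z_{t-1}|+|z_t|)}{\sqrt{1-2b}}.
$$
Therefore $H\succeq I/4$ and $\|E\|\le4/\sqrt{1-2b_*}$.

From (18) we get $\nabla\bar f=\nabla_zF+E^\top\nabla_sF$. With (16), this shows that $\|z-\mathbf 1\|_\infty=\mathcal O_B(\|\nabla F\|)$, which proves the second assertion of Property 3.

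For the first assertion, note that $\bar f(z)=\mathcal O(T\|z-\mathbf 1\|_\infty^2)=\mathcal O_B(T\|\nabla F\|^2)$. The last term in (18) is at most $2\|\nabla_sF\|^2$. ∎

#### 2) Hiding the coordinates

Let $U$ be a $d\times d_0$ matrix with orthonormal columns $u_i$, and let $\mathcal U_j$ be the span of the first $j$ columns. Put $x_\perp=x-UU^\top x$ and
$$
f_U(x)=F(U^\top x)+\tfrac12\|x_\perp\|^2.
$$
This function satisfies the same bounds as $F$ on the initial gap, the two Lipschitz constants and the PL constant. Write $\ell=c_1N^{1/q}$, and define $\delta_0>0$ by $6\ell\delta_0\sqrt{d_0}=\sqrt B-\sin(\pi b)$.

**Step 1) The oracle.** Let $j(x)$ be the largest $i$ such that
$$
|\langle u_i,x\rangle|>\delta_0\operatorname{dist}(x,\mathcal U_{i-1}), \tag{19}
$$
and let $j(x)=0$ if there is none. Let $x'$ be the projection of $x$ on $\mathcal U_{j(x)}$, and let $\xi=U^\top x'$. Define
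$$
g_U(x)=UG(\xi)+x-x'.
$$
Write $x-x'=x_\perp+e$. By the definition of $j(x)$, we have $\|e\|\le\delta_0\sqrt{d_0}\|x-x'\|$. Hence
$$
\|e\|\le2\delta_0\sqrt{d_0}\|x_\perp\|\le2\delta_0\sqrt{d_0}\|\nabla f_U(x)\|.
$$
Since $\|\nabla F(\xi)-\nabla F(U^\top x)\|\le\ell\|e\|$, Property 4 gives
$$
\|g_U(x)-\nabla f_U(x)\|\le\sin(\pi b)\|\nabla f_U(x)\|+3\ell\|e\|\le\sqrt B\,\|\nabla f_U(x)\|.
$$
The oracle is thus admissible at every point.

We also have $\ell\|e\|\le\|x_\perp\|/3$. As $F$ is nonnegative and $\ell$-smooth, $F(\xi)\le2F(U^\top x)+\ell\|e\|^2$. Therefore
$$
\|\nabla f_U(x)\|\ge\tfrac12\|\nabla F(\xi)\|,\qquad f_U(x)\ge\tfrac12F(\xi). \tag{20}
$$

**Step 2) One coordinate per round.** Draw $U$ uniformly at random. Number the rounds from $0$, and regard $\hat x$ as a query in round $K$. Consider a modified run in which round $k$ computes $j(x)$ using only the indices $i\le k$ in (19).

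Since $G$ is a zero-chain, induction shows that the queries of round $k$ in this run depend only on $u_1,\dots,u_k$ and the random seed. For $i>k$, the vector $u_i$ is uniform on the unit sphere of $\mathcal U_{i-1}^\perp$, conditionally on the seed and the earlier columns. By Markov's inequality, a given query satisfies (19) for this $i$ with probability at most $1/(\delta_0^2(d-d_0))$.

Take $d\ge d_0+10nd_0^2/\delta_0^2$. By a union bound, with probability at least $0.9$ none of these events occurs in the first $d_0$ rounds. The true and modified runs then agree, and
$$
j(x)\le k\quad\text{for every query }x\text{ of every round }k<d_0. \tag{21}
$$
By averaging, we may fix $U$ such that (21) has probability at least $0.9$ over the seed.

#### 3) Scaling

For $\lambda,r>0$, take $f(x)=\lambda r^2f_U(x/r)$ and $g(x)=\lambda r\,g_U(x/r)$, with $U$ chosen as above for the rescaled algorithm. The relative error is unchanged. The gradient and Hessian of $f$ have Lipschitz constants $c_1\lambda N^{1/q}$ and $c_1\lambda/r$. The initial gap is at most $2\lambda r^2T$, and the PL constant is at least $\lambda/(c_1T)$.

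**Non-convex problems.** Choose
$$
\lambda=2\sqrt{\rho\epsilon},\qquad r=2c_1\sqrt{\epsilon/\rho},\qquad T=\Big\lfloor\frac\Delta{2\lambda r^2}\Big\rfloor,\qquad N=\Big\lfloor\Big(\frac L{c_1\lambda}\Big)^q\Big\rfloor.
$$
For $c_B$ large enough, we have $T\ge2$ and $N\ge1$, and Assumptions 1 and 2 hold.

If (21) holds and $K<d_0$, then the vector $\xi$ associated with the output has $z_T=0$. Property 3 and (20) give $\|\nabla f(\hat x)\|\ge\lambda r/(2c_1)=2\epsilon$. Hence $\mathbf E\|\nabla f(\hat x)\|^2\le\epsilon^2$ forces $\mathbf P(K<d_0)\le0.1+1/4$. It follows that
$$
\mathbf EK\ge d_0/2\ge TN/4=\Omega_B(\mathcal N(\epsilon)).
$$

**$\mu$-PL problems.** Let $T$ be the largest even integer not exceeding $\min\{\kappa/c_1^2,(\chi/(2c_1^5))^{1/4}\}$. Choose
$$
\lambda=c_1\mu T,\qquad r^2=\frac\Delta{2\lambda T},\qquad N=\Big\lfloor\Big(\frac\kappa{c_1^2T}\Big)^q\Big\rfloor.
$$
For $c_B$ large enough, we again have $T\ge2$ and $N\ge1$, and Assumptions 1–3 hold.

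If (21) holds and $K\le T(N+1)/2$, then $\xi$ has $z_t=0$ for all $t>T/2$. Property 1 and (20) give $f(\hat x)-f^\star\ge\lambda r^2T/4=\Delta/8$. The same probability estimate now yields
$$
\mathbf EK\ge TN/4=\Omega_B(\kappa^qT^{1-q}),
$$
which is the stated bound. ∎

### D. Proof of Proposition 1

Identify $\mathbb R^2$ with $\mathbb C$. After a translation, take $f(x)=\frac L2|x|^2$, a small $x^0\ne0$, and $g(x)=\lambda x$ with $\lambda=L(1+\mathrm i\sqrt B)$. Then (3) becomes
$$
x^{k+1}=(2-\beta-\gamma\beta\lambda)x^k-(1-\beta)x^{k-1},\qquad x^{-1}=x^0.
$$
The characteristic roots $\zeta_1,\zeta_2$ have product $1-\beta\ge0$. If both lie in the closed unit disc, then
$$
\gamma\beta L\sqrt B=|\operatorname{Im}(\zeta_1+\zeta_2)|\le\big||\zeta_1|-|\zeta_2|\big|\le1-|\zeta_1\zeta_2|=\beta.
$$
So if $\gamma L\sqrt B>1$, we may assume that $|\zeta_1|>1$. Since $1$ is not a root, the sequence $x^k-\zeta_2x^{k-1}=\zeta_1^k(1-\zeta_2)x^0$ is unbounded.

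For the second part, use exact gradients on $\mathbb R$. Let $f'=-2\epsilon$ on $(-\infty,\Delta/(4\epsilon)]$. Let $f'$ then rise to zero over an interval of length one, following a fixed smooth profile, and remain zero. Assumptions 1 and 2 hold for small $\epsilon$. Each step has length at most $2\gamma\epsilon$, so the iterates stay in the linear region for all $k\le\Delta/(8\gamma\epsilon^2)$. Finally, $1/\gamma\ge L\sqrt B$. ∎

### E. Proof of Proposition 2

Write
$$
\eta^k=\frac1n\sum_{i=1}^n\big[(Q(g_i^k)-g_i^k)+(g_i^k-\nabla f_i(x^k))\big].
$$
Minkowski's inequality gives
$$
\mathbf E[\|\eta^k\|^2\mid\mathcal F_k]^{1/2}\le\sqrt{1-\alpha}\,\|\nabla f(x^k)\|+\delta+2\sigma.
$$
By Cauchy–Schwarz, $(sX+Y)^2\le BX^2+\frac B{B-s^2}Y^2$ whenever $B>s^2$. Taking $s=\sqrt{1-\alpha}$ proves the claim. ∎

## VI. Conclusion

For objectives with a Lipschitz Hessian, momentum gives a polynomial gain over biased gradient descent at every error level $B<1$. The largest possible gain is determined by the exponent (4), for both non-convex and $\mu$-PL problems. A fractional momentum filter attains it, and additional workers cannot improve it.

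A squared logarithm still separates the two non-convex bounds. The lower bound concerns the full error model without function values, so a particular compressor may permit a faster method. Algorithm 1 also stores the history of its current epoch. It would be useful to know how few momentum buffers are needed to preserve its rate.

## Appendix: Basic Facts

An operator $A$ on a finite-dimensional inner product space is *strictly accretive* if $\operatorname{Re}\langle A\xi,\xi\rangle>0$ for all $\xi\ne0$. Its spectrum then lies in the open right half-plane, so its principal powers are defined.

For $0<a<1$, the integral formula (6) holds for scalars in that half-plane by Euler's beta integral. It therefore holds for $A$. Inverses and averages of strictly accretive operators are strictly accretive. Hence $A^s$ is strictly accretive for every $s\in[-1,1]$.

The next lemma is a form of [19, Thm. 1.1]. We include Kato's argument for completeness.

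**Lemma 3 (Kato).** *Let $A$ be strictly accretive, let $0<a<1/2$, and put $P=A^{-a}$. Then, for every $\xi$,*
$$
\|\cos(\pi a)P^*\xi-P\xi\|\le\sin(\pi a)\|P\xi\|.
$$

*Proof.* Complexify the space. On the strip $|\operatorname{Re}z|<1/2$, put $S_\pm(z)=A^z\pm(A^*)^z$. For $\xi\ne0$,
$$
\|S_+(z)\xi\|^2-\|S_-(z)\xi\|^2=4\operatorname{Re}\langle A^{2\operatorname{Re}z}\xi,\xi\rangle>0.
$$
Thus $S_+(z)$ is invertible, and $S_-(z)S_+(z)^{-1}$ is a holomorphic family of contractions that vanishes at $z=0$. The map $z\mapsto\tan(\pi z/2)$ takes the strip conformally onto the unit disc. The Schwarz lemma at $z=-a$ gives
$$
\|(P-P^*)\xi\|\le\tan(\pi a/2)\,\|(P+P^*)\xi\|.
$$
After squaring and rearranging, this reads
$$
2\operatorname{Re}\langle P\xi,P^*\xi\rangle\ge\cos(\pi a)\big(\|P\xi\|^2+\|P^*\xi\|^2\big).
$$
Substituting it into the expansion of $\|\cos(\pi a)P^*\xi-P\xi\|^2$ proves the lemma. ∎
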